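# Adversarial training of random features beyond ReLU regression: Precise robust generalization for general activations, losses and $\ell_p$ attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide neural networks can predict well on clean inputs and still fail under small perturbations, even after adversarial training. Hassani and Javanmard computed the limiting adversarial risk of an adversarially trained random features model for the ReLU activation, a linear target with Gaussian noise, the squared loss and $\ell_2$ attacks.

We remove these four restrictions. With sample size, dimension and width growing proportionally, we obtain the exact limit for every centered nonlinear Lipschitz activation, multi-index labels including binary ones, convex losses of at most quadratic growth, and $\ell_p$ attacks with $2\le p\le\infty$. The result holds for all approximate minimizers of the robust objective. For smooth, strictly convex, coercive losses it needs no penalty. We also prove a curse of overparametrization: for every positive training radius and every sample-to-dimension ratio, unpenalized robust regression becomes no better than the zero predictor as the number of parameters per sample grows.

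## 1. Introduction

Networks with more parameters than training samples often generalize well, and the random features model explains much of this behavior through exact formulas [MM]. The same networks are easily misled by small changes to their inputs. The usual defense is adversarial training, which minimizes the worst loss over a neighborhood of each training point [Ma]. Its statistical analysis is harder, because for a nonlinear model the worst perturbation solves a nonconvex problem that depends on the fitted parameters. This leads to the following question.

> *How do the width, the activation, the loss and the geometry of the attack determine the robustness of an adversarially trained network?*

Two kinds of exact answers are available.

- For predictors that are linear in the attacked variable, the inner maximization is explicit. Regression, classification and general $\ell_p$ attacks are well understood [JSH, JS, VTLK, VZL].
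- For random features, Hassani and Javanmard [HJ, Theorem 4.2] treat the shifted ReLU, a linear target with Gaussian noise, the squared loss and $\ell_2$ attacks. Evaluating their formula numerically, they find that large width can be harmful.

In this paper we determine the adversarial risk of random features models for general activations, labels, losses and $\ell_p$ attacks. The setting of [HJ] is a special case. We then deduce the harm of large width analytically, with an explicit rate for $\ell_2$ attacks.

Section 2 gives an informal account, and Section 3 reviews earlier work. The main theorem is in Section 4 and its consequences are in Section 5. Section 6 lays out the proof, whose details are in the supplement. Three ingredients may be useful elsewhere: (i) an asymptotic closed form for the worst-case output over any bounded symmetric attack set; (ii) a short proof of Gaussian equivalence that needs neither smoothness nor oddness of the activation; (iii) a proof that the adversary alone, without a ridge penalty, forces every output weight to be small.

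## 2. Results and discussion: An informal overview

**Problem setting.** We observe $n$ i.i.d. pairs $(x_i,y_i)$ with $x_i\sim \mathsf N(0,I_d)$. The model is
$$f_\theta(x)=\theta^{\mathsf T}\sigma(Wx),\qquad\theta\in\mathbb R^N .$$
The rows $w_1,\dots,w_N$ of $W$ are i.i.d. uniform on the unit sphere and independent of the data. For $p\in[2,\infty]$, with conjugate exponent $q$, the adversary chooses from
$$\Delta_{p,\varepsilon}=\{\delta\in\mathbb R^d:\ \|\delta\|_p\le\varepsilon d^{1/p-1/2}\}.$$
This set lies in the Euclidean ball of radius $\varepsilon$. For a compact set $\Delta$, a loss $\ell$ and $\lambda\ge0$, put
$$L_\Delta(\theta)=\frac1n\sum_{i=1}^n\max_{\delta\in\Delta}\ell\big(y_i,f_\theta(x_i+\delta)\big)+\lambda\|\theta\|^2. \tag{2.1}$$
Adversarial training minimizes the convex function $L=L_{\Delta_{p,\varepsilon}}$.

**Results and discussion.** Let $\mu_1$ and $\kappa^2$ be the mean and variance of $\sigma'(Z)$ for $Z\sim\mathsf N(0,1)$. Near a typical input the trained network is almost affine. Its gradient behaves like
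$$\mu_1W^{\mathsf T}\theta+\kappa\|\theta\|\,g/\sqrt d,\qquad g\sim\mathsf N(0,I_d).$$
An $\ell_p$ adversary therefore acts through a Gaussian smoothing of the $\ell_q$ norm, whereas for a linear model it acts through the $\ell_q$ norm itself. This leads to the following conclusions.

- The training loss and the adversarial risk converge to limits given by one deterministic convex program. The activation enters through three numbers only.
- In unpenalized regression with $\ell_2$ attacks, the fitted function has squared $L^2$ norm $O(n/N)$, uniformly in $\varepsilon>0$ and in $n/d$.
- For $\ell_2$ attacks there is an explicit critical radius, and training returns the zero predictor in the limit exactly when $\varepsilon$ is at least this radius.

## 3. Related work

The closest work is [HJ]. We follow its overall plan: linearize the attack, show that its effect concentrates, pass to Gaussian features, and apply a Gaussian comparison inequality. We also borrow its counting argument over a net (Lemma B.1) and its idea of removing one neuron. The proof in [HJ] uses the piecewise linearity of ReLU and the quadratic form behind the $\ell_2$ norm. It is carried out with an auxiliary penalty, which is then removed by exchanging limits. We work with (2.1) directly and use no result of [HJ].

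Exact asymptotics for adversarially trained linear models appear in [JSH, JS, VTLK]. The extension to random features classifiers is proposed in [JS, Section 8.1]. The latent space model of [VZL] separates width from dimension, but its predictor is linear. The mean squared gradient of random features models is computed for general activations in [DB], without adversarial training. Ribeiro et al. [RZBS] show that linear adversarial training with a small radius is minimum-norm interpolation, and Xing et al. [XSC] show that adversarial training generalizes poorly when $d/n\to\infty$. Proposition 5.2 is related in spirit, but it holds however large $n/d$ is.

Gaussian equivalence for non-adversarial empirical risk minimization is proved in [HL, MS]. We use the soft minimum and continuous interpolation of [MS], together with integration by parts on Gaussian space as in [NPV]. The comparison inequality is due to Gordon [G], and its convex form to [TOH]. It is applied successively to the data and to the weights in [BPOD]. A formulation of the limiting problem over random variables appears in [MRSY].

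## 4. Main results

Throughout, $Z,Z',H,H'$ are standard normal variables, independent of each other and of everything else.

**Assumption 1** (Asymptotic setting).

(a) $N/d\to\psi_1$ and $n/d\to\psi_2$, with $\psi_1,\psi_2\in(0,\infty)$.

(b) For a fixed $k$ and a deterministic $\beta\in\mathbb R^{d\times k}$ with orthonormal columns, the law of $y$ given $x$ depends only on $\beta^{\mathsf T}x$. The pair $(\beta^{\mathsf T}x,y)$ converges in law to $(G,Y)$, and $\sup_d\mathbb Ey^4<\infty$.

(c) The empirical law of the rows of $\sqrt d\,\beta$ converges weakly to the law of a vector $B$ with $\mathbb EBB^{\mathsf T}=I_k$.

When all attacks are Euclidean, (c) can be arranged by a rotation.

Write $\sigma=\sum_j\mu_j\mathrm{He}_j$ in the orthonormal Hermite basis, and set
$$\mu_\perp^2=\sum_{j\ge2}\mu_j^2,\qquad \kappa^2=\sum_{j\ge2}j\mu_j^2,\qquad \bar\ell(y,v,\rho)=\max_\pm\ell(y,v\pm\rho).$$
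For the shifted ReLU, $\mu_1=\kappa=\frac12$ and $\mu_\perp^2=\frac14-\frac1{2\pi}$.

The limiting program has four real variables $t_1,t_2,t,r$ and two square-integrable variables $\mathsf b=\mathsf b(B,H,H')$ and $V=V(G,Y,Z)$. Put $\alpha=\mu_1\mathbb E[\mathsf bB]$ and $\mathsf b_\perp=\mathsf b-\mathbb E[\mathsf bB]^{\mathsf T}B$. The program is
$$\text{minimize}\quad\mathcal R=\mathbb E\,\bar\ell(Y,V,\rho)+\lambda t^2,\qquad\rho=\varepsilon\|\mu_1\mathsf b+\kappa tZ'\|_{L^q},\tag{4.1}$$
subject to
$$\begin{aligned}
&\text{(C1)}\quad (t_1^2+t_2^2)^{1/2}\le t,\\
&\text{(C2)}\quad \|\mathsf b-tH'\|_{L^2}\le\sqrt{\psi_1}\,t_2,\\
&\text{(C3)}\quad (\mu_1^2\|\mathsf b_\perp\|_{L^2}^2+\mu_\perp^2t^2)^{1/2}\le r,\\
&\text{(C4)}\quad \sqrt{\psi_2}\,\|V-\alpha^{\mathsf T}G-rZ\|_{L^2}\le\mu_1\mathbb E[\mathsf bH]+\mu_\perp\sqrt{\psi_1}\,t_1 .
\end{aligned}$$
For a convex loss this is a convex program over a cone. The variable $t$ represents $\|\theta\|$, $\mathsf b$ a coordinate of $\sqrt d\,W^{\mathsf T}\theta$, and $V$ a fitted value. Section 5.1 reduces the program to a scalar one.

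**Assumption 2** (Activation and loss).

(a) $\sigma$ is Lipschitz and not affine, and $\mathbb E\sigma(Z)=0$.

(b) $\ell:\mathbb R^2\to[0,\infty)$ is continuous, convex in its second argument, and $\ell(y,v)\le C(1+y^2+v^2)$. Almost surely $\ell(Y,\cdot)$ is not constant.

(c) If $\lambda=0$, then $\varepsilon>0$, the function $\ell(Y,\cdot)$ is almost surely differentiable and strictly convex, $U:=\partial_v\ell(Y,0)$ is not almost surely zero, and the infimum in (4.1) is attained.

Attainment is automatic if $\ell(Y,v)\to\infty$ as $|v|\to\infty$ (Appendix A). Thus the unpenalized squared loss is covered whenever $\varepsilon>0$ and $\mathbb EY^2>0$. With $\lambda>0$, the logistic, hinge, Huber and absolute losses are covered for all $\varepsilon\ge0$.

**Definition 4.1** (Adversarial risk). Fix $p_{\rm te}\in[2,\infty]$ with conjugate $q_{\rm te}$, a radius $\varepsilon_{\rm te}\ge0$, and a continuous test loss $\ell_{\rm te}$ of at most quadratic growth. With $\Delta_{\rm te}=\Delta_{p_{\rm te},\varepsilon_{\rm te}}$, set
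$$\mathsf{AR}(\theta)=\mathbb E_{x,y}\max_{\delta\in\Delta_{\rm te}}\ell_{\rm te}\big(y,f_\theta(x+\delta)\big).$$

**Theorem 4.2.** *Let Assumptions 1 and 2 hold, and let $2\le p\le\infty$.*

*(a) Program (4.1) has a unique minimizer. We mark its components and its value by a star.*

*(b) With probability tending to one $L$ has a minimizer, and $\inf L\to\mathcal R_*$ in probability. Every estimator with $L(\hat\theta)\le\inf L+o_P(1)$ satisfies $\|\hat\theta\|\to t_*$ and $\|\hat\theta\|_\infty\to0$ in probability.*

*(c) Put $F_*=\alpha_*^{\mathsf T}G+r_*Z$ and $\rho_{\rm te}=\varepsilon_{\rm te}\|\mu_1\mathsf b_*+\kappa t_*Z'\|_{L^{q_{\rm te}}}$. For such an estimator and a fresh pair $(x,y)$, the conditional law of*
$$\Big(y,\ \min_{\delta\in\Delta_{\rm te}}f_{\hat\theta}(x+\delta),\ \max_{\delta\in\Delta_{\rm te}}f_{\hat\theta}(x+\delta)\Big)$$
*converges weakly, in probability, to the law of $(Y,F_*-\rho_{\rm te},F_*+\rho_{\rm te})$. Moreover,*
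$$\mathsf{AR}(\hat\theta)\ \xrightarrow{\ P\ }\ \mathsf{AR}_*:=\mathbb E\max_{|u|\le\rho_{\rm te}}\ell_{\rm te}(Y,F_*+u).$$

For labels $\pm1$ and $t_*>0$, we have $r_*>0$, and part (c) gives the limit $\mathbb P(YF_*\le\rho_{\rm te})$ for the robust misclassification rate. The theorem gives no rate of convergence and does not cover $p<2$.

## 5. Discussion

The propositions of this section are proved in Appendix F, under the assumptions of Theorem 4.2.

### 5.1 A scalar form of the limit

Let $\bar b=(b_0,b_1,b_2)\in\mathbb R^k\times\mathbb R\times\mathbb R$ and $\nu,t\ge0$. Set
$$\alpha=\mu_1b_0,\qquad r^2=\mu_1^2(b_1^2+b_2^2+\nu^2)+\mu_\perp^2t^2,$$
$$e=\psi_2^{-1/2}\Big(\mu_1b_1+\mu_\perp\sqrt{\psi_1t^2-\|b_0\|^2-b_1^2-(b_2-t)^2-\nu^2}\Big).$$
With $\Xi=(B,H,H')$ and $\phi_t(u)=\mathbb E|\mu_1u+\kappa tZ'|^q$, define
$$\mathcal P^q=\sup_{\gamma>0,\ w\in\mathbb R^{k+2}}\Big\{\mathbb E\min_u\big[\phi_t(u)+\gamma(u-w^{\mathsf T}\Xi)^2\big]-\gamma\big(\nu^2+\|w-\bar b\|^2\big)\Big\},$$
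$$\mathcal M=\sup_{\gamma>0}\Big\{\mathbb E\min_v\big[\bar\ell(Y,v,\varepsilon\mathcal P)+\gamma(v-\alpha^{\mathsf T}G-rZ)^2\big]-\gamma e^2\Big\}.$$

**Proposition 5.1.** *Among the $(\bar b,\nu,t)$ for which $e$ is real and nonnegative, $\mathcal M+\lambda t^2$ has a unique minimizer. Its value is $\mathcal R_*$, and there $(\alpha,r,t)=(\alpha_*,r_*,t_*)$. If $p_{\rm te}=p$, then $\rho_{\rm te}=\varepsilon_{\rm te}\mathcal P$ at this point. If $p=2$, then $\nu=0$ there and $\mathcal P^2=\mu_1^2\|\bar b\|^2+\kappa^2t^2$.*

For example, take the squared loss for training and testing, $p=p_{\rm te}=2$, and $Y=G+\mathsf N(0,\tau_0^2)$. With $\omega^2=\tau_0^2+(1-\alpha)^2+r^2$ and $\rho=\varepsilon\mathcal P$,
$$\mathcal M=\sup_{\gamma>0}\Big\{\rho^2+\gamma(\omega^2-e^2)-\frac{\mathbb E(\gamma\omega|Z|-\rho)_+^2}{1+\gamma}\Big\},\qquad \mathsf{AR}_*=\omega_*^2+\rho_{\rm te}^2+2\sqrt{\tfrac2\pi}\,\omega_*\rho_{\rm te}.$$
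For the shifted ReLU and $\lambda=0$, this describes the quantity studied in [HJ] in different variables.

### 5.2 The curse of overparametrization

**Proposition 5.2.** *Let $\ell=\ell_{\rm te}$ be the squared loss and let $\lambda=0$. When the denominator is positive, put*
$$\Theta^2=\frac{\mathbb E[\sigma'(Z)^2]\ \mathbb E[Y^2]}{\mu_\perp^2\,\psi_1/\psi_2-\mathbb E[\sigma(Z)^2]}.$$

*(a) If $p=p_{\rm te}=2$, then for every $\varepsilon>0$,*
$$\|F_*\|_{L^2}\le\Theta,\qquad\big|\sqrt{\mathsf{AR}_*}-\|Y\|_{L^2}\big|\le(1+\varepsilon_{\rm te})\Theta.$$

*(b) For all $p,p_{\rm te}$, we have $\liminf\mathsf{AR}_*\ge\mathbb EY^2$ along every sequence of parameters $(\psi_1,\psi_2,\varepsilon)$ with $\varepsilon>0$ and $\psi_1/\psi_2\to\infty$.*

The reason is that a wide network can fit the training labels through its nonlinear component at almost no cost in gradient norm. Learning the signal requires a gradient of order one, which the adversary penalizes. The bound does not involve $\varepsilon$. So even an arbitrarily small training radius destroys the benefit of infinite width that minimum-norm least squares can enjoy [MM].

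### 5.3 A critical training radius

**Proposition 5.3.** *Let $p=2$, let $\ell(Y,\cdot)$ be differentiable, and suppose $U=\partial_v\ell(Y,0)$ is not almost surely zero. Let $\vartheta$ be the root in $[0,\min(1,\psi_1))$ of $\kappa^2\vartheta=\mu_1^2(1-\vartheta)(\psi_1-\vartheta)$. Then $t_*=0$ if and only if*
$$\varepsilon^2(\mathbb E|U|)^2\ \ge\ \vartheta\,\|\mathbb E[UG]\|^2+\frac{\mathbb EU^2}{\psi_2}\Big(\vartheta+\frac{\mu_\perp^2}{\kappa^2}(\psi_1-\vartheta)\Big).$$

## 6. Architecture of the proof

Theorem 4.2(a) is deterministic and is proved in Appendix A. The rest takes four steps, proved in Appendices B–E.

**Notation.** The constants $C,c>0$ do not depend on $d$, and "whp" means with probability tending to one. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\odot$ is the entrywise product, and $\iota=\sqrt{\log d/d}$. Let $R=t_*+1$. For any deterministic sequence $\eta=\eta_d\to0$ with $\eta\ge d^{-1/4}$, put
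$$\mathcal B=\{\theta:\|\theta\|\le R\},\qquad\mathcal D=\{\theta\in\mathcal B:\|\theta\|_\infty\le\eta\}.$$
A family of functions $F_\theta(x)$ is *negligible* if both $\sup_{\mathcal D}\mathbb E_xF_\theta(x)^2$ and $\sup_{\mathcal D}\frac1n\sum_iF_\theta(x_i)^2$ are $o_P(1)$.

An *attack set* is a nonempty, deterministic, compact, symmetric set $\Delta\subset\mathbb R^d$ of Euclidean radius at most $C$. Its support function is $h_\Delta(v)=\max_{\delta\in\Delta}v^{\mathsf T}\delta$. With $b=W^{\mathsf T}\theta$, $m=\mathbf 1^{\mathsf T}\theta/\sqrt d$ and $P=I-\beta\beta^{\mathsf T}$, define
$$\begin{aligned}
\alpha(\theta)&=\mu_1\beta^{\mathsf T}b,& z(\theta)&=(\mu_1Pb,\ \mu_\perp\theta,\ \mu_2m),\\
s(\theta)^2&=\kappa^2\|\theta\|^2+2\mu_2^2m^2,&\rho_\Delta(\theta)&=\mathbb E_g\,h_\Delta\big(\mu_1b+s(\theta)g/\sqrt d\big),
\end{aligned}\tag{6.1}$$
where $g\sim\mathsf N(0,I_d)$.

### 6.1 A closed form for the worst-case output

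On $\mathcal D$, the adversary moves the output by an amount that asymptotically does not depend on the input.

**Proposition 6.1.** *For every attack set $\Delta$ and both signs, the family*
$$\max_{\delta\in\Delta}\pm\big(f_\theta(x+\delta)-f_\theta(x)\big)-\rho_\Delta(\theta)$$
*is negligible. Consequently, uniformly on $\mathcal D$,*
$$L_\Delta(\theta)=\frac1n\sum_i\bar\ell\big(y_i,f_\theta(x_i),\rho_\Delta(\theta)\big)+\lambda\|\theta\|^2+o_P(1).\tag{6.2}$$

### 6.2 Gaussian equivalence

Let $G_i=\beta^{\mathsf T}x_i$. Let $M_1,\dots,M_n\in\mathbb R^{d+N+1}$ be standard Gaussian vectors, independent of each other and of everything else. Define
$$L^{\rm g}_\Delta(\theta)=\frac1n\sum_i\bar\ell\big(y_i,\ \alpha(\theta)^{\mathsf T}G_i+z(\theta)^{\mathsf T}M_i,\ \rho_\Delta(\theta)\big)+\lambda\|\theta\|^2 .$$

**Proposition 6.2.** *(a) Let $A\subset\mathcal D$ be a closed set depending only on $W$, and let $\chi:\mathbb R\to\mathbb R$ be smooth with $\chi'$ compactly supported. With the convention $\min\emptyset=+\infty$,*
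$$\mathbb E\chi(\min_AL_\Delta)-\mathbb E\chi(\min_AL^{\rm g}_\Delta)\to0.$$

*(b) Uniformly on $\mathcal D$, the bounded-Lipschitz distance between the laws, given $W$, of $(y,f_\theta(x))$ and $(y,\ \alpha(\theta)^{\mathsf T}\beta^{\mathsf T}x+\|z(\theta)\|Z)$ is $o_P(1)$.*

### 6.3 Analysis of the Gaussian model

Write $L^{\rm g}=L^{\rm g}_{\Delta_{p,\varepsilon}}$, and set
$$\mathsf S(\theta)=\big(\|\theta\|,\alpha(\theta),\|z(\theta)\|,\rho_{\Delta_{\rm te}}(\theta)\big),\qquad\mathsf S_*=(t_*,\alpha_*,r_*,\rho_{\rm te}).$$

**Proposition 6.3.** *(a) For every $\gamma>0$ there is $c>0$ such that, whp, every $\theta\in\mathcal B$ with $L^{\rm g}(\theta)\le\mathcal R_*+c$ satisfies*
$$|L^{\rm g}(\theta)-\mathcal R_*|+\|\mathsf S(\theta)-\mathsf S_*\|<\gamma.$$

*(b) If a feasible point of (4.1) has $t<R$ and value $\mathcal R$, then $\min_{\mathcal D}L^{\rm g}\le\mathcal R+o_P(1)$. This also holds with $\varepsilon$ replaced by $0$ in both $L^{\rm g}$ and $\mathcal R$.*

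### 6.4 Delocalization of the minimizers

The last step shows that nothing is lost by working on $\mathcal D$. When $\lambda=0$, we let the adversary give up a fraction $\tau$ of the input coordinates, which costs it $O(\tau^2)$. It then uses those coordinates to attack neuron $j$, and gains an amount of order $\tau^{3/2}|\theta_j|$. A large weight is therefore suboptimal.

**Proposition 6.4.** *(a) For every attack set, $\min_{\mathcal D}L_\Delta=\min_{\mathcal B}L_\Delta+o_P(1)$.*

*(b) Every random $\theta\in\mathcal B$ with $L(\theta)\le\min_{\mathcal B}L+o_P(1)$ satisfies $\|\theta\|_\infty=o_P(1)$.*

**Proof of Theorem 4.2(b), (c).** Propositions 6.2(a), 6.3 and 6.4(a) give
$$\min_{\mathcal B}L\xrightarrow{P}\mathcal R_*.\tag{6.3}$$
Let $\theta$ be as in Proposition 6.4(b), and choose $\eta$ so that $\theta\in\mathcal D$ whp. Fix $\gamma>0$ and let $A=\{\theta'\in\mathcal D:\|\mathsf S(\theta')-\mathsf S_*\|\ge\gamma\}$. By Propositions 6.3(a) and 6.2(a), $\min_AL\ge\mathcal R_*+c/2$ whp. Hence $\mathsf S(\theta)\to\mathsf S_*$ in probability, and in particular $\|\theta\|<R$ whp.

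A minimizer $\theta^\circ$ of $L$ on $\mathcal B$ is therefore interior whp, and so it is a global minimizer. Given $\hat\theta$, let $\tilde\theta$ be the last point of the segment from $\theta^\circ$ to $\hat\theta$ that lies in $\mathcal B$. By convexity, the previous paragraph applies to $\tilde\theta$. So $\tilde\theta$ is interior whp, which means $\tilde\theta=\hat\theta$. This proves (b), and also $\mathsf S(\hat\theta)\to\mathsf S_*$.

The convergence in law in (c) now follows from Propositions 6.1 and 6.2(b). The range of $f_{\hat\theta}$ on $x+\Delta_{\rm te}$ is an interval. Its endpoints have bounded fourth moments, since $f_\theta$ is centered and $C$-Lipschitz for $\theta\in\mathcal B$. Uniform integrability gives the limit of $\mathsf{AR}(\hat\theta)$. ∎

---

# Supplementary material

Standard facts are collected in Appendix G. Convexity, nonnegativity and quadratic growth of $\ell$ imply
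$$|\ell(y,v)-\ell(y,v')|\le C(1+|y|+|v|+|v'|)\,|v-v'|.\tag{S.1}$$
By Cauchy–Schwarz, an averaged loss is therefore Lipschitz in the vector of predictions, for the norm $n^{-1/2}\|\cdot\|$, on bounded sets. We use this repeatedly.

## A. The limiting program: Proof of Theorem 4.2(a)

For $X\in\{H,H',Z\}$ and $c\in[0,1)$, let $T_c^X$ replace $X$ by $cX+\sqrt{1-c^2}\,\tilde X$ and average over an independent copy $\tilde X$. This operator is self-adjoint, maps $X$ to $cX$, and fixes functions of the other variables. It strictly decreases the $L^2$ norm of any variable that depends on $X$. By Jensen's inequality, the following two moves preserve feasibility and do not increase $\mathcal R$.

- *Move 1.* If (C1) is strict, replace $(t,\mathsf b)$ by $(ct,T_c^{H'}\mathsf b)$, with $c$ chosen to make (C1) tight.
- *Move 2.* If (C3) is strict, replace $(r,V)$ by $(cr,T_c^ZV)$, with $c$ chosen to make (C3) tight.

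**Existence.** If $\lambda>0$, then $t$ is bounded along a minimizing sequence. The same is true for a coercive loss and $\varepsilon>0$, because $\rho\ge\varepsilon\kappa t\|Z\|_{L^q}$ and $\bar\ell(Y,V,\rho)\ge\inf_{|u|\ge\rho}\ell(Y,u)$. After Move 2, the constraints bound all the variables. Weak compactness and convexity give a minimizer.

**All constraints are tight at every minimizer.** Write $E=V-\alpha^{\mathsf T}G-rZ$.

1. Move 1 strictly decreases $\mathcal R$. This is clear for $\lambda>0$. For $\lambda=0$ it strictly decreases $\rho$, and $\bar\ell$ is strictly increasing in $\rho$ by strict convexity. So (C1) is tight.
2. If (C2) were strict, then $t_2>0$, and lowering $t_2$ would give a minimizer with (C1) strict.
3. Suppose (C4) is strict. If $t_1\ne0$, shrinking $t_1$ makes (C1) strict. If $t_1=0$, then $\mathbb E[\mathsf bH]\ne0$. Replacing $\mathsf b$ by $T_c^H\mathsf b$ with $c$ near $1$ then gives a minimizer with (C2) strict. Both are impossible.
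4. Suppose (C3) is strict, and apply Move 2. If $E$ depends on $Z$, then (C4) becomes strict, which is impossible. Otherwise $V=V_0(G,Y)+rZ$ becomes $V_0+crZ$. This strictly lowers $\mathcal R$, since $\bar\ell(Y,\cdot,\rho)$ is convex, nonnegative and unbounded, hence not affine.

In particular, a minimizer with $t=0$ is the origin.

**Uniqueness.** Take two minimizers, the first with $t>0$. Their midpoint is a minimizer, so the triangle inequality is an equality in (C1), (C2) and (C4). From (C1), $(t_1',t_2',t')=c\,(t_1,t_2,t)$ for some $c\ge0$. Then (C2) gives $\mathsf b'=c\,\mathsf b$, tightness of (C3) gives $r'=cr$, and (C4) gives $V'=cV$. If $c\ne1$, the function
$$a\mapsto\mathbb E\max_\pm\ell\big(Y,a(V\pm\rho)\big)+\lambda a^2t^2$$
equals $\mathcal R_*$ on an open interval $I\subset(0,\infty)$. By strict convexity this forces $\lambda=0$ and $|V|=\rho>0$ almost surely.

Since $r\ge\mu_\perp t>0$ and $V$ is bounded, $E\ne0$. For $a\in I$, the variable $aV$ minimizes $\mathbb E\bar\ell(Y,\cdot,a\rho)$ on the $L^2$ ball of center $a(\alpha^{\mathsf T}G+rZ)$ and radius $a\|E\|_{L^2}>0$. So there is a multiplier $\gamma\ge0$ with
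$$-\gamma E\in\partial_v\bar\ell(Y,aV,a\rho)\quad\text{almost surely}.$$
The right side is bounded by $C(1+|Y|)$, while $E$ is unbounded given $(G,Y)$. Hence $\gamma=0$, and $aV$ minimizes $\bar\ell(Y,\cdot,a\rho)$. This requires $\ell(Y,aV+a\rho)=\ell(Y,aV-a\rho)$, that is, $\ell(Y,2aV)=\ell(Y,0)$. Two different values of $a$ contradict strict convexity. ∎

## B. Proofs of step 1: The worst-case output

In Appendices B and C we work on the event $\mathcal E_W$ of Lemma G.1. For bounded measurable $a$, put $\xi^a_\theta(x)=W^{\mathsf T}(\theta\odot a(Wx))$. With $\varphi=\sigma'-\mu_1$, almost surely
$$\nabla f_\theta(x)=\mu_1W^{\mathsf T}\theta+\xi^\varphi_\theta(x).$$
Since $\varphi=\sum_{j\ge2}\sqrt j\,\mu_j\mathrm{He}_{j-1}$, Lemma G.1 gives, uniformly on $\mathcal B$,
$$\mathbb E_xf_\theta f_{\theta'}=\alpha(\theta)^{\mathsf T}\alpha(\theta')+z(\theta)^{\mathsf T}z(\theta')+o(1),\tag{B.1}$$
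$$\mathbb E_x\|\xi_\theta^\varphi\|^2=\sum_{j\ge2}j\mu_j^2\,\theta^{\mathsf T}(WW^{\mathsf T})^{\odot j}\theta=s(\theta)^2+o(1).\tag{B.2}$$

**Lemma B.1.** *Let $u$ range over a subset of a ball of radius $C$ in dimension at most $Cn$. Let $F(u,x)$ be bounded by $C$ and $C$-Lipschitz in $u$. If $\sup_u\mathbb E|F(u,x)|\to0$, then $\mathbb E\sup_u\frac1n\sum_iF(u,x_i)^2\to0$.*

*Proof.* Fix $\gamma>0$ and a $\gamma$-net of size $e^{C_\gamma n}$. We have $\pi_d:=\sup_u\mathbb P(|F(u,x)|>\gamma)\to0$. The probability that some net point has $|F(u,x_i)|>\gamma$ for at least $\gamma n$ indices is at most $e^{C_\gamma n}2^n\pi_d^{\gamma n}\to0$. Outside this event the supremum is at most $C\gamma$. ∎

**Lemma B.2.** *For fixed bounded $a,a'$, we have $\operatorname{Var}_xh(\xi^a_\theta,\xi^{a'}_{\theta'})\to0$, uniformly over $\theta,\theta'\in\mathcal D$ and $1$-Lipschitz $h$.*

*Proof.* Replacing $a$ by a Lipschitz function $\tilde a$ changes $\xi^a_\theta$ by at most $C\|(a-\tilde a)(Z)\|_{L^2}$ in root mean square, and this can be made arbitrarily small. The map $x\mapsto\xi^{\tilde a}_\theta(x)$ is $C\eta\operatorname{Lip}(\tilde a)$-Lipschitz. Treat $a'$ in the same way and apply the Gaussian Poincaré inequality. ∎

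**Lemma B.3.** *For fixed $K$, the family $\sup_{\|\delta\|\le K}|f_\theta(x+\delta)-f_\theta(x)-\nabla f_\theta(x)^{\mathsf T}\delta|$ is negligible.*

*Proof.* Define
$$\varpi(a,\gamma)=\sup_{0<|u|\le\gamma}\Big|\frac{\sigma(a+u)-\sigma(a)}u-\sigma'(a)\Big|.$$
It is bounded, and $\mathbb E\varpi(Z,\gamma)^2\to0$ as $\gamma\to0$, because $\sigma$ is differentiable almost everywhere. By Hoeffding's inequality, for any $\gamma_d\to0$,
$$\max_j\frac1n\sum_i\varpi(w_j^{\mathsf T}x_i,\gamma_d)^2=o_P(1).\tag{B.3}$$
Neurons with $|w_j^{\mathsf T}\delta|\le\sqrt\eta$ contribute at most $\|W\delta\|\,\|\theta\odot\varpi(Wx,\sqrt\eta)\|$ to the error. This is negligible by (B.3). The other neurons contribute at most $C\eta\|W\delta\|^2/\sqrt\eta\to0$. ∎

**Lemma B.4.** *For deterministic $C$-Lipschitz functions $h=h_d$, the family*
$$h(\nabla f_\theta(x))-\mathbb E_gh\big(\mu_1W^{\mathsf T}\theta+s(\theta)g/\sqrt d\big)$$
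*is negligible.*

*Proof.* The family is bounded and Lipschitz in $\theta$, and its variance vanishes by Lemma B.2. By Lemma B.1, applied given $W$, it suffices to show that its mean over $x$ is $o_P(1)$ uniformly on $\mathcal D$.

Let $O$ be Haar distributed on $SO(d)$. Then $WO$ has the law of $W$, and the same Gram matrix. Fix $W\in\mathcal E_W$. For the network with weights $WO$, the mean of $h(\nabla f_\theta)$ is $\Psi(O,\mu_1O^{\mathsf T}W^{\mathsf T}\theta,\theta)$, where
$$\Psi(O,v,\theta)=\mathbb E_xh\big(v+O^{\mathsf T}\xi^\varphi_\theta(x)\big).$$
By Lemma G.1, $\|\mathbb E\,\xi^\varphi_\theta(\xi^\varphi_\theta)^{\mathsf T}\|\le C\eta^2$. So for fixed $(v,\theta)$, the function $\Psi$ is $C\eta$-Lipschitz in $O$ for the Frobenius norm. Lemma G.2(c) gives
$$\mathbb P(|\Psi-\mathbb E_O\Psi|>\gamma)\le2e^{-cd\gamma^2/\eta^2}.$$
Also, $\Psi$ is $C$-Lipschitz in $(v,\theta)$. Since $\eta\to0$, a union bound over a $\gamma$-net of size $e^{C_\gamma d}$ shows that $\Psi-\mathbb E_O\Psi=o_P(1)$ uniformly over $\|v\|\le C$ and $\theta\in\mathcal D$. Finally, by Lemma B.2 and (B.2),
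$$\mathbb E_O\Psi=\mathbb Eh\big(v+\|\xi^\varphi_\theta\|\,g/\|g\|\big)=\mathbb Eh\big(v+s(\theta)g/\sqrt d\big)+o(1).$$
The uniformity in $v$ allows the substitution $v=\mu_1O^{\mathsf T}W^{\mathsf T}\theta$. ∎

**Proof of Proposition 6.1.** The first claim follows from Lemma B.3, the symmetry of $\Delta$, and Lemma B.4 with $h=h_\Delta$. A convex function on a compact subset of $\mathbb R$ is maximized at the smallest or the largest point. Also, $\sup_{\mathcal B}\frac1n\sum_if_\theta(x_i)^2\le C$ whp by Lemma G.1. Hence (6.2) follows from (S.1). ∎

## C. Proofs of step 2: Gaussian equivalence

**Separating the labels.** Let $G_i'$ be independent standard Gaussian vectors in $\mathbb R^k$, and put $x_i'=x_i+\beta(G_i'-G_i)$. Then $x_i'$ is standard Gaussian and independent of $(G_i,y_i)$. Let $F_\theta(x)=f_\theta(x)-\alpha(\theta)^{\mathsf T}\beta^{\mathsf T}x$. We claim that
$$f_\theta(x_i)-\alpha(\theta)^{\mathsf T}G_i-F_\theta(x_i')\quad\text{is negligible},\tag{C.1}$$
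where the population mean also averages over $G'$.

On $\{\|G_i-G_i'\|\le K\}$, apply Lemma B.3 at $x_i'$. Then apply Lemma B.4 to the $k$ coordinates of $v\mapsto\beta^{\mathsf T}v$, which replaces $\beta^{\mathsf T}\nabla f_\theta(x_i')$ by $\alpha(\theta)$. On the complement, the expression in (C.1) is at most $C\|G_i-G_i'\|$ in absolute value. Letting $K\to\infty$ proves the claim.

**Integration by parts.** Let $\tilde\varphi(a)=\int_0^1\mathbb E\varphi(ua+\sqrt{1-u^2}Z)\,du$, and define
$$T_\theta=\mu_1PW^{\mathsf T}\theta+\xi^{\tilde\varphi}_\theta,\qquad D_{\theta\theta'}(x)=T_\theta(x)^{\mathsf T}\nabla F_{\theta'}(x)-z(\theta)^{\mathsf T}z(\theta').$$
Since $\nabla F_\theta=\mu_1PW^{\mathsf T}\theta+\xi_\theta^\varphi$, Lemma G.2(b) gives
$$\mathbb E[F_\theta\Psi]=\mathbb E[T_\theta^{\mathsf T}\nabla\Psi].\tag{C.2}$$
Take $\Psi=F_{\theta'}$. By (B.1) and the identity $\mathbb E[f_\theta(x)\beta^{\mathsf T}x]=\alpha(\theta)$, we get $\mathbb E_xD_{\theta\theta'}=o(1)$. The vectors $T_\theta$ and $\nabla F_{\theta'}$ are bounded, so Lemma B.2 gives $\operatorname{Var}_xD_{\theta\theta'}=o(1)$. Both estimates are uniform on $\mathcal D^2$. By Lemma B.1,
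$$\zeta_d^2:=\mathbb E\sup_{\theta,\theta'\in\mathcal D}\frac1n\sum_iD_{\theta\theta'}(x_i')^2\to0.\tag{C.3}$$

**Proof of Proposition 6.2(a).** Fix $W$ with $A\neq\emptyset$, and fix $\gamma>0$. Take the Moreau envelope, with parameter $\gamma$, of
$$v\mapsto\bar\ell\big(y_i,\alpha(\theta)^{\mathsf T}G_i+v,\rho_\Delta(\theta)\big)+\lambda\|\theta\|^2,$$
and convolve it with the $\mathsf N(0,\gamma^2)$ density. Call the result $\Lambda_{i\theta}$. By (S.1), the change is at most $C\gamma(1+y_i^2+\|G_i\|^2+v^2)$. We have $\Lambda_{i\theta}\ge0$ and $0\le\Lambda_{i\theta}''\le1/\gamma$, and hence $(\Lambda_{i\theta}')^2\le2\Lambda_{i\theta}/\gamma$.

Let $\mathcal N$ be a $\gamma$-net of $A$ with $|\mathcal N|\le e^{C_\gamma n}$, and let $K=C_\gamma/\gamma$. For $u\in[0,1]$ put
$$v_{i\theta}=\sqrt u\,F_\theta(x_i')+\sqrt{1-u}\,z(\theta)^{\mathsf T}M_i,\qquad S_u=-\frac1{nK}\log\sum_{\theta\in\mathcal N}e^{-K\sum_i\Lambda_{i\theta}(v_{i\theta})}.$$
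The right side of (6.2) and $L^{\rm g}_\Delta$ are $C$-Lipschitz in $\theta$ whp, apart from the $o_P(1)$ term. So by (6.2) and (C.1), whp,
$$|S_1-\min_AL_\Delta|+|S_0-\min_AL_\Delta^{\rm g}|\le C\gamma.$$
It remains to show that $\mathbb E\chi(S_1)-\mathbb E\chi(S_0)\to0$ for fixed $\gamma$.

Apply (C.2) in $x_i'$ and ordinary Gaussian integration by parts in $M_i$. This gives
$$\frac d{du}\mathbb E\chi(S_u)=\frac12\sum_i\sum_{\theta,\theta'}\mathbb E\Big[\frac{\partial^2\chi(S_u)}{\partial v_{i\theta}\,\partial v_{i\theta'}}\,D_{\theta\theta'}(x_i')\Big].$$
Let $\pi_\theta\propto e^{-K\sum_i\Lambda_{i\theta}}$ be the Gibbs weights on $\mathcal N$. Then $\partial S_u/\partial v_{i\theta}=\pi_\theta\Lambda'_{i\theta}/n$. Differentiating once more bounds the second derivative above by
$$\frac{C_{\gamma,\chi}}n\big(\pi_\theta\mathbf 1_{\theta=\theta'}+\pi_\theta\pi_{\theta'}\big)\big(1+\Lambda_{i\theta}+\Lambda_{i\theta'}\big).$$
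By Cauchy–Schwarz,
$$\Big|\frac d{du}\mathbb E\chi(S_u)\Big|\le C_{\gamma,\chi}\,\zeta_d\Big(1+\max_i\mathbb E\sum_\theta\pi_\theta\Lambda_{i\theta}^2\Big)^{1/2}.$$
Let $\pi^{(i)}$ be the Gibbs weights with sample $i$ omitted, so that $\pi_\theta\propto\pi^{(i)}_\theta e^{-K\Lambda_{i\theta}}$. An increasing and a decreasing function of $\Lambda_{i\theta}$ are negatively correlated under $\pi^{(i)}$. Therefore
$$\sum_\theta\pi_\theta\Lambda_{i\theta}^2\le\sum_\theta\pi_\theta^{(i)}\Lambda_{i\theta}^2.$$
The weights $\pi^{(i)}$ are independent of sample $i$, and $\mathbb E\Lambda_{i\theta}^2\le C$ because fourth moments are bounded. Now (C.3) finishes the proof. ∎

**Proof of Proposition 6.2(b).** The same interpolation, for one sample and one $\theta$, gives
$$|\mathbb E\chi(F_\theta(x'))-\mathbb E\chi(\|z(\theta)\|Z)|\le\tfrac12\|\chi''\|_\infty\,\mathbb E|D_{\theta\theta}|\to0$$
for every $\chi$ with bounded first and second derivatives. Combine this with (C.1) and the independence of $x'$ and $(\beta^{\mathsf T}x,y)$. ∎

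## D. Proofs of step 3: Analysis of the Gaussian model

**Comparison.** Realize $W$ by normalizing the rows of a standard Gaussian matrix $\mathbf A$, so that $\|W-\mathbf A/\sqrt d\|=o_P(1)$. Let $\mathbf G$ and $\mathbf M$ have rows $G_i$ and $M_i$. We now treat $b\in\mathbb R^d$ in (6.1) as a free variable, so that $\alpha,z,\rho_\Delta,\mathsf S$ are functions of $(\theta,b)$. Uniformly on bounded sets,
$$\rho_{\Delta_{p,\varepsilon}}=\varepsilon\Big(\frac1d\sum_l\mathbb E\big|\mu_1\sqrt d\,b_l+s(\theta)Z'\big|^q\Big)^{1/q}+O(d^{-1/2}).\tag{D.1}$$
Indeed, the two main terms are the $L^1$ and $L^q$ norms of $h_\Delta(\mu_1b+sg/\sqrt d)$. This variable has variance $O(1/d)$ by the Poincaré inequality, and $q\le2$.

On the box $\{\theta\in\mathcal B,\ \|b\|\le C_0,\ \|v\|\le C_0\sqrt n\}$, with $C_0$ large, define
$$J=\frac1n\sum_i\bar\ell(y_i,v_i,\rho_{\Delta_{p,\varepsilon}})+\lambda\|\theta\|^2,\qquad Q=\frac{\|\sqrt d\,b-\mathbf A^{\mathsf T}\theta\|}{\sqrt d}+\frac{\|v-\mathbf G\alpha-\mathbf Mz\|}{\sqrt n}.$$
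The function $J$ is convex. To see this, note that $\rho_\Delta$ is convex in $(b,s)$ and nondecreasing in the norm $s=s(\theta)$, and that $\bar\ell$ is convex in $(v,\rho)$ and nondecreasing in $\rho$.

Let $\mathbf H,\mathbf H'\in\mathbb R^d$, $\mathbf Z\in\mathbb R^n$, $\mathbf a_1,\mathbf a_2\in\mathbb R^N$ and $a_0\in\mathbb R$ be independent standard Gaussians. Put
$$\tilde Q=\frac{\big(\|\sqrt d\,b-\|\theta\|\mathbf H'\|-\mathbf a_2^{\mathsf T}\theta\big)_+}{\sqrt d}+\frac{\big(\|v-\mathbf G\alpha-\|z\|\mathbf Z\|-(\mathbf H,\mathbf a_1,a_0)^{\mathsf T}z\big)_+}{\sqrt n}.$$
Let $\mathcal K$ be a compact subset of the box depending only on $(G_i,y_i)_{i\le n}$. Write each norm in $Q$ as a maximum over a unit ball, and apply Lemma G.3 first to $\mathbf M$ and then to $\mathbf A$. This gives
$$\mathbb P(\min_{\mathcal K}Q\le\gamma)\le4\,\mathbb P(\min_{\mathcal K}\tilde Q\le\gamma).\tag{D.2}$$
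If $\mathcal K$ is convex, the minimum and the maximum can be exchanged first, since the expression is bilinear. Apply Lemma G.3 twice to the negated problem and then use $\max\min\le\min\max$. This gives
$$\mathbb P(\min_{\mathcal K}Q\ge\gamma)\le4\,\mathbb P(\min_{\mathcal K}\tilde Q\ge\gamma).\tag{D.3}$$

Let $\mathfrak e$ be the sum of the following quantities:

- the 2-Wasserstein distance between the empirical law of $(G_i,y_i,\mathbf Z_i)$ and the law of $(G,Y,Z)$;
- the same distance between the empirical law of $(\sqrt d\beta_l,\mathbf H_l,\mathbf H_l')$ and the law of $(B,H,H')$, where $\beta_l$ is row $l$ of $\beta$;
- $|a_0|/\sqrt d$ and $\max_{j,l\in\{1,2\}}|\mathbf a_j^{\mathsf T}\mathbf a_l/N-\mathbf 1_{j=l}|$.

By Assumption 1 and the law of large numbers, $\mathfrak e=o_P(1)$.

**Lemma D.1.** *Consider any deterministic sequence of realizations and points of the box, along which $d\to\infty$, $\mathfrak e\to0$, $\tilde Q\to0$ and $\limsup J\le\mathcal R_*$. Then $J\to\mathcal R_*$ and $\mathsf S\to\mathsf S_*$.*

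*Proof.* It suffices to prove this along a further subsequence of any subsequence. So we may assume that
$$\|\theta\|\to t,\qquad\mathbf a_j^{\mathsf T}\theta/\sqrt N\to t_j,\qquad\|z\|\to r,$$
and that $m$, $\|b\|$ and $\rho_{\Delta_{p,\varepsilon}}$ converge. We may also assume that the empirical laws of $(\sqrt d\beta_l,\mathbf H_l,\mathbf H'_l,\sqrt d\,b_l)$ and $(G_i,y_i,\mathbf Z_i,v_i)$ converge weakly. Call the limits $(B,H,H',\tilde{\mathsf b})$ and $(G,Y,Z,\tilde V)$.

The last coordinates have bounded second moments, and the other coordinates have uniformly integrable squares. So their mixed second moments converge, and $L^2$ norms are lower semicontinuous. In particular,
$$\alpha\to\mu_1\mathbb E[\tilde{\mathsf b}B],\qquad\mathbf H^{\mathsf T}Pb/\sqrt d\to\mathbb E[\tilde{\mathsf b}H],\qquad\lim\|Pb\|\ge\|\tilde{\mathsf b}_\perp\|_{L^2}.$$
Thus (C1) holds by Bessel's inequality, (C3) by the definition of $z$, and (C2) and (C4) because $\tilde Q\to0$.

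The constraints still hold for $\mathsf b=\mathbb E[\tilde{\mathsf b}\mid B,H,H']$ and $V=\mathbb E[\tilde V\mid G,Y,Z]$. By (D.1), Fatou's lemma and Jensen's inequality, this feasible point has value at most $\liminf J$. It is therefore the unique minimizer. So $J\to\mathcal R_*$, and the first three components of $\mathsf S$ converge as claimed.

Since (C3) is tight at the minimizer,
$$\mu_1^2\|\mathsf b_\perp\|_{L^2}^2=\lim\big(\mu_1^2\|Pb\|^2+\mu_2^2m^2\big).$$
We also have $\|\mathsf b_\perp\|_{L^2}\le\|\tilde{\mathsf b}_\perp\|_{L^2}\le\lim\|Pb\|$. It follows that $\mu_2m\to0$ and $\mu_1\tilde{\mathsf b}=\mu_1\mathsf b_*$, and that the empirical law of $\mu_1\sqrt d\,b_l$ converges together with its second moment. Hence $s(\theta)\to\kappa t_*$, and (D.1) gives $\rho_{\Delta_{\rm te}}\to\rho_{\rm te}$. ∎

**Proof of Proposition 6.3(a).** Let $\mathcal K$ be the part of the box where $J\le\mathcal R_*+c$ and $|J-\mathcal R_*|+\|\mathsf S-\mathsf S_*\|\ge\gamma$. By Lemma D.1 and an argument by contradiction, there is $c>0$ such that $\min_{\mathcal K}\tilde Q>c$ whenever $d\ge1/c$ and $\mathfrak e\le c$. By (D.2), $\min_{\mathcal K}Q>c$ whp.

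For $\theta\in\mathcal B$, take $b=W^{\mathsf T}\theta$ and $v=\mathbf G\alpha+\mathbf Mz$. Whp all these points lie in the box and have $Q\le c$, and at each of them $J=L^{\rm g}(\theta)$. So none of them lies in $\mathcal K$. ∎

**Proof of Proposition 6.3(b).** By Moves 1 and 2, which are valid for all $\varepsilon,\lambda\ge0$, we may assume that (C1) and (C3) are tight. Fix $\gamma>0$. Let $\mathcal K$ be the convex part of the box where $\theta\in\mathcal D$ and $J\le\mathcal R+\gamma$. Approximate $\mathsf b$ and $V$ in $L^2$ by bounded continuous functions $\mathsf b^\circ$ and $V^\circ$, and take
$$\theta=\frac{t_1\mathbf a_1+t_2\mathbf a_2}{\sqrt N},\qquad b_l=\frac{\mathsf b^\circ(\sqrt d\beta_l,\mathbf H_l,\mathbf H'_l)}{\sqrt d},\qquad v_i=V^\circ(G_i,y_i,\mathbf Z_i).$$
Then $\|\theta\|\to t<R$ and $m\to0$ in probability, and $\|\theta\|_\infty\le C\iota$ whp. All the empirical averages converge, since $\mathfrak e=o_P(1)$. If the approximations are close enough, this point lies in $\mathcal K$ and has $\tilde Q<\gamma$ whp.

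By (D.3), whp some point of $\mathcal K$ has $Q<\gamma$. By (S.1), its $\theta$-component satisfies $L^{\rm g}(\theta)\le\mathcal R+C\gamma$. ∎

## E. Proofs of step 4: Delocalization of the minimizers

Minima in this appendix are over $\mathcal B$ unless stated otherwise. Fix $j$, the data, and the matrix $W_{-j}$ of the other rows, so that only $w_j$ is random. We assume the bounds of Lemma G.1 on the data and on the other rows. We also assume (B.3) for the other rows, with $\gamma_d=2\sqrt\iota$ and a deterministic $o(1)$ bound. Whp these assumptions hold for all $j$ at once. Each estimate below fails with probability $O(d^{-10})$ and is used $O(d^3)$ times, so whp the conclusions hold for all $j$.

### E.1 A lower bound from removing one neuron

Let $\theta^j$ minimize $L_\Delta$ on $\mathcal B\cap\{\theta_j=0\}$. Apply Lemma G.4 to the first-order optimality condition. It yields a probability law on triples $(i,\delta,u)$ that does not depend on $w_j$. We write $\langle\cdot\rangle$ for its expectation. The law has at most $nN$ atoms and the following properties.

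- The index $i$ is uniform on $\{1,\dots,n\}$.
- The vector $\delta\in\Delta$ is a worst perturbation of $x_i$ for $\theta^j$.
- $u\in\partial_v\ell(y_i,\hat v)$, where $\hat v=f_{\theta^j}(x_i+\delta)$.
- On $\mathcal B\cap\{\theta_j=0\}$, the point $\theta^j$ minimizes
$$\mathcal L(\theta)=\big\langle\ell(y_i,\hat v)+u\,(f_\theta(x_i+\delta)-\hat v)\big\rangle+\lambda\|\theta\|^2 .$$

We have $\mathcal L(\theta^j)=L_\Delta(\theta^j)\ge\min L_\Delta$. By (S.1), $\langle u^2\rangle\le C$.

Let $a$ be a Lipschitz function, and let $\tilde u$ be weights that do not depend on $w_j$, with $\langle\tilde u^2\rangle\le C$. The map $w\mapsto\langle\tilde u\,a(w^{\mathsf T}(x_i+\delta))\rangle$ is $C$-Lipschitz, because the data matrix has norm at most $C\sqrt n$. Also, $\|x_i+\delta\|/\sqrt d=1+O(\iota)$. So Lemma G.2(a) gives
$$\big\langle\tilde u\,a(w_j^{\mathsf T}(x_i+\delta))\big\rangle=\langle\tilde u\rangle\,\mathbb Ea(Z)+O(\iota).\tag{E.1}$$
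The same holds with $\delta$ omitted.

Now assign to each atom a new perturbation $\delta'$ in a compact set $\Delta'$. It may depend on $w_j$. The subgradient inequality gives
$$L_{\Delta'}(\theta)\ge\mathcal L(\theta)+\big\langle u\,(f_\theta(x_i+\delta')-f_\theta(x_i+\delta))\big\rangle.$$
Separate the terms of $\mathcal L$ that contain $\theta_j$, and use (E.1) with $a=\sigma$. For all $\theta\in\mathcal B$ we obtain
$$L_{\Delta'}(\theta)\ge\min L_\Delta+\lambda\theta_j^2-C\iota|\theta_j|+\big\langle u\,(f_\theta(x_i+\delta')-f_\theta(x_i+\delta))\big\rangle,\tag{E.2}$$
with $C$ independent of $\lambda$.

Taking $\Delta'=\Delta$ and $\delta'=\delta$ proves Proposition 6.4(b) for $\lambda>0$.

For Proposition 6.4(a), apply the same bound with $\lambda+1/\log d$ in place of $\lambda$. The minimizer of this modified objective has $\|\theta\|_\infty\le C\iota\log d\le d^{-1/4}$, so it lies in $\mathcal D$. The two objectives differ by at most $R^2/\log d$ on $\mathcal B$. ∎

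### E.2 Proof of Proposition 6.4(b) for $\lambda=0$

Let $\Delta=\Delta_{p,\varepsilon}$ and fix a small $\tau>0$. The constants $c,c_0,c_1,C$ below do not depend on $\tau$. Define the attack set
$$\Delta^\tau=\{\delta\in(1-\tau^2)\Delta:\ \text{at least }\lfloor\tau d\rfloor\text{ coordinates of }\delta\text{ vanish}\}.$$

**The restriction costs the adversary $O(\tau^2)$.** We first show that $\rho_{\Delta^\tau}\ge\rho_\Delta-C\tau^2-o(1)$ uniformly on $\mathcal B$. By homogeneity we may take $s(\theta)=1$. Put $X=\mu_1\sqrt d\,W^{\mathsf T}\theta+g$.

Since $\|\theta\|\le1/\kappa$, at least half of the coordinates of $X$ have mean bounded by $C$. Each of them lies in $[-C'\tau,C'\tau]$ with probability at least $4\tau$. So with probability $1-o(1)$ over $g$, there are $\lfloor\tau d\rfloor$ coordinates in this interval, and also $\frac1d\sum_l|X_l|^q\ge c$. Deleting those coordinates lowers this average by at most $C\tau^{1+q}\le C\tau^2$. On this event, $h_{\Delta^\tau}(X)\ge(1-C\tau^2)h_\Delta(X)$. The complement contributes $o(1)$ to $\rho_\Delta$ by Cauchy–Schwarz.

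By (6.2) and Proposition 6.4(a), it follows that
$$\min L_{\Delta^\tau}\ge\min L-C\tau^2-o_P(1).\tag{E.3}$$
From now on, $\langle\cdot\rangle$ is the law of Section E.1 for the attack set $\Delta^\tau$.

**The multipliers are not small.** We claim that some feasible point with $t<R$ has $\mathbb E\ell(Y,V)<\mathcal R_*$. If $t_*>0$, the minimizer has this property, because $\bar\ell$ is strictly increasing in $\rho$. If $t_*=0$, then $\mathcal R_*=\mathbb E\ell(Y,0)$. In that case consider
$$t=t_1=1,\quad t_2=0,\quad\mathsf b=H',\quad r=\|\sigma(Z)\|_{L^2},\quad V=rZ-cU.$$
This point is feasible for small $c>0$, and $\mathbb E[UV]<0$. So a small multiple of it has the property.

By (6.3) and Propositions 6.3(b) and 6.2(a), we get $\min L_{\{0\}}\le\min L-c$ whp. On the other hand, (E.2) with $\delta'=0$ gives
$$\min L_{\{0\}}\ge\min L_{\Delta^\tau}-C\langle|u|\rangle-C\iota.$$
Together with (E.3), this shows that for small $\tau$,
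$$\langle|u|\rangle\ge c_0>0.\tag{E.4}$$

**An attack aimed at neuron $j$.** Since $\sigma'$ is not almost everywhere constant, there is a Lipschitz function $\chi$ with
$$|\chi|\le1,\qquad\mathbb E\chi(Z)=0,\qquad c_1:=\mathbb E[\chi(Z)\sigma'(Z)]>0.$$
For each atom, choose a set $T$ of $\lfloor\tau d\rfloor$ coordinates on which $\delta$ vanishes. For $\varsigma\in\{\pm1\}$, and with $\operatorname{sign}(0)=1$, put
$$\mathbf e(w)=\varepsilon\sqrt{\tau/d}\ \tanh(\sqrt d\,w)\odot\mathbf 1_T,\qquad\delta'=\delta+\varsigma\operatorname{sign}(u)\,\chi(w_j^{\mathsf T}x_i)\,\mathbf e(w_j).$$
Then $\delta'\in\Delta$. This is clear for $p=\infty$. For $2\le p<\infty$ it follows from $(1-\tau^2)^p+\tau^{1+p/2}\le1$.

The maps $w\mapsto\mathbf e(w)$ and $w\mapsto w^{\mathsf T}\mathbf e(w)$ are $C$-Lipschitz. By Lemma G.2(a), for all atoms and all $l\ne j$,
$$|w_j^{\mathsf T}\delta|+|w_l^{\mathsf T}\mathbf e(w_j)|+|w_j^{\mathsf T}\mathbf e(w_j)-\nu_\tau|\le C\iota,\qquad\nu_\tau:=\varepsilon\tau^{3/2}\,\mathbb E[Z\tanh Z].\tag{E.5}$$
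Given $\theta\in\mathcal B$, take $\varsigma=\operatorname{sign}\theta_j$. We estimate the last term of (E.2) neuron by neuron.

*Neuron $j$.* Let $a_\pm(v)=\sigma(v\pm\nu_\tau\chi(v))-\sigma(v)$. By dominated convergence, $\pm\mathbb Ea_\pm(Z)\ge c_1\nu_\tau/2$ for small $\tau$. Use (E.5), and apply (E.1) separately for the two signs of $u$. By (E.4), the contribution of neuron $j$ is at least
$$\tfrac12c_0c_1\nu_\tau|\theta_j|-C\iota.\tag{E.6}$$

*The other neurons.* For $l\ne j$, write
$$\sigma(w_l^{\mathsf T}(x_i+\delta'))-\sigma(w_l^{\mathsf T}(x_i+\delta))=\sigma'(w_l^{\mathsf T}x_i)\,w_l^{\mathsf T}(\delta'-\delta)+\mathrm{err}_l .$$
If $|w_l^{\mathsf T}\delta|\le\sqrt\iota$, then by (E.5),
$$|\mathrm{err}_l|\le\varpi(w_l^{\mathsf T}x_i,2\sqrt\iota)\,\big(|w_l^{\mathsf T}\delta|+|w_l^{\mathsf T}\delta'|\big).$$
There are at most $C/\iota$ other indices, and for them $|\mathrm{err}_l|\le C\iota$. Hence
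$$\sum_{l\ne j}|\theta_l\,\mathrm{err}_l|\le C\|\theta_{-j}\odot\varpi(W_{-j}x_i,2\sqrt\iota)\|+C\sqrt\iota.$$
By Cauchy–Schwarz and (B.3), the errors contribute $o(1)$, uniformly on $\mathcal B$.

The linear terms contribute $\varsigma\,\theta_{-j}^{\mathsf T}\Psi(w_j)$, where
$$\Psi(w)=\big\langle|u|\,\chi(w^{\mathsf T}x_i)\,\mathbf q(w)\big\rangle,\qquad\mathbf q(w)=\sigma'(W_{-j}x_i)\odot W_{-j}\mathbf e(w).$$
Each $\mathbf q$ is bounded and $C$-Lipschitz, and $\Psi$ is $C$-Lipschitz.

Let $w\sim\mathsf N(0,I_d/d)$, and expand $\mathbb E\|\Psi(w)\|^2$ over pairs of atoms with indices $i,i'$. Pairs with $i=i'$ contribute at most $C\langle u^2\rangle/n$. For $i\neq i'$, consider
$$\mathbb E\big[\chi(w^{\mathsf T}x_i)\,\chi(w^{\mathsf T}x_{i'})\,\mathbf q(w)^{\mathsf T}\mathbf q'(w)\big].$$
In all factors but the first, replace $w$ by its projection onto $x_i^\perp$. This changes the expectation by $O(\iota)$, because $|x_i^{\mathsf T}x_{i'}|\le C\iota d$. The first factor is then independent of the others, and it has mean $O(\iota)$. Thus $\mathbb E\|\Psi(w)\|^2\le C\iota$. Lemma G.2(a) gives $\|\Psi(w_j)\|\le C\sqrt\iota$.

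**Conclusion.** Insert these estimates, (E.3) and (E.6) into (E.2), and maximize over $j$. Uniformly over $\theta\in\mathcal B$,
$$L(\theta)\ge\min L+c\,\tau^{3/2}\|\theta\|_\infty-C\tau^2-o_P(1).$$
An approximate minimizer therefore has $\|\theta\|_\infty\le C\sqrt\tau+o_P(1)$. Let $\tau\to0$. ∎

## F. Proofs for Section 5

**Proof of Proposition 5.1.** The coordinates of $\Xi$ are orthonormal. Write $\mathsf b=\bar b^{\mathsf T}\Xi+\mathsf b'$ with $\mathsf b'\perp\Xi$, and put $\nu=\|\mathsf b'\|_{L^2}$. At the minimizer, (C1)–(C3) are tight. Also $t_1\ge0$ there, since otherwise changing its sign would make (C4) strict. Solving for $t_2$, $t_1$ and $r$ gives the stated expressions, and (C4) reads $\|V-\alpha^{\mathsf T}G-rZ\|_{L^2}\le e$.

Conversely, fix admissible $(\bar b,\nu,t)$. Every $\mathsf b'\perp\Xi$ with $\|\mathsf b'\|_{L^2}\le\nu$, together with every $V$ in this ball, gives a feasible point.

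The expressions $\mathcal P^q$ and $\mathcal M$ are the Lagrange duals of minimizing $\mathbb E\phi_t(\mathsf b)$ and $\mathbb E\bar\ell(Y,V,\varepsilon\mathcal P)$ under these constraints. By weak compactness, both minima are attained, and they are convex and lower semicontinuous in the constraint levels. So there is no duality gap. By concavity, the value $\gamma=0$ can be omitted from the suprema. Uniqueness follows from Theorem 4.2(a). For $p=2$, the choice $\mathsf b'=0$ is optimal. ∎

**Proof of Proposition 5.2.** Choose $t$ with $t^2\,\mathbb E\sigma'(Z)^2=\Theta^2$, and take
$$t_1=t,\quad t_2=0,\quad\mathsf b=tH',\quad r=t\|\sigma(Z)\|_{L^2},\quad V=Y.$$
Constraints (C1)–(C3) hold. Constraint (C4) reads $\psi_2(\mathbb EY^2+r^2)\le\mu_\perp^2\psi_1t^2$, and it holds with equality. The value of this point is $\rho^2\le\varepsilon^2\Theta^2$. Since $\bar\ell=(|y-v|+\rho)^2\ge\rho^2$, we conclude that
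$$\|\mu_1\mathsf b_*+\kappa t_*Z'\|_{L^q}\le\Theta.\tag{F.1}$$
Tightness of (C3) gives $\mathbb EF_*^2=\mu_1^2\|\mathsf b_*\|_{L^2}^2+\mu_\perp^2t_*^2$.

For $q=2$, (F.1) and $\mu_\perp\le\kappa$ give $\|F_*\|_{L^2}\le\Theta$ and $\rho_{\rm te}\le\varepsilon_{\rm te}\Theta$. Part (a) follows from the triangle inequality.

For (b), we have $\mathsf{AR}_*\ge\mathbb E(Y-\alpha_*^{\mathsf T}G)^2+r_*^2$. Along a subsequence with bounded risk, $\mu_1\mathsf b_*$ is therefore bounded in $L^2$. By (F.1) it tends to zero in $L^1$. Truncating $B$ shows that $\alpha_*=\mathbb E[\mu_1\mathsf b_*B]\to0$, which proves (b). ∎

**Proof of Proposition 5.3.** The feasible set is a cone. So $t_*=0$ exactly when the directional derivative at the origin, $\mathbb E[UV]+\rho\,\mathbb E|U|$, is nonnegative in every feasible direction. Since $p=2$, we may take $\mathsf b=\bar b^{\mathsf T}\Xi$. Maximizing $-\mathbb E[UV]$ under (C4) gives
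$$\mathcal A=-\mu_1b_0^{\mathsf T}\mathbb E[UG]+\|U\|_{L^2}\big(\mu_1b_1+\mu_\perp\sqrt{\psi_1}\,t_1\big)/\sqrt{\psi_2}.$$
Constraints (C1) and (C2) amount to $t\ge0$ and
$$\|b_0\|^2+b_1^2+\psi_1t_1^2\le\psi_1t^2-(t-b_2)^2.$$
Put $\Lambda=\kappa^2/(\psi_1-\vartheta)$, so that $\vartheta=\mu_1^2/(\mu_1^2+\Lambda)$. Expanding both sides verifies the identity
$$\mu_1^2b_2^2+\kappa^2t^2=\Lambda\big[\psi_1t^2-(t-b_2)^2\big]+(\mu_1^2+\Lambda)\big(b_2-(1-\vartheta)t\big)^2.$$
For given $(b_0,b_1,t_1)$, the least feasible value of $\mu_1^2\|\bar b\|^2+\kappa^2t^2$ is therefore
$$(\mu_1^2+\Lambda)(\|b_0\|^2+b_1^2)+\Lambda\psi_1t_1^2.$$
It is attained with $b_2=(1-\vartheta)t$, because $\psi_1>\vartheta^2$. By Cauchy–Schwarz, the largest ratio of $\mathcal A^2$ to this quantity is
$$\vartheta\|\mathbb E[UG]\|^2+\frac{\mathbb EU^2}{\psi_2}\Big(\vartheta+\frac{\mu_\perp^2}\Lambda\Big).$$
It is attained at a point where $\mathcal A$ and the right side of (C4) are nonnegative. This is the stated threshold. ∎

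## G. Some useful lemmas

**Lemma G.1** (Random matrices). *For $a=\sum_ja_j\mathrm{He}_j$, we have $\mathbb E_x[a(Wx)a(Wx)^{\mathsf T}]=\sum_ja_j^2(WW^{\mathsf T})^{\odot j}$. There is an event $\mathcal E_W$, determined by $WW^{\mathsf T}$ and holding whp, on which $\|W\|\le C$ and*
$$\big\|(WW^{\mathsf T})^{\odot2}-I-\mathbf 1\mathbf 1^{\mathsf T}/d\big\|+\sup_{j\ge3}\big\|(WW^{\mathsf T})^{\odot j}-I\big\|=o(1).$$
*Whp, the vector of labels and the matrices with rows $x_i$, $M_i$ and $\sigma(Wx_i)$ have norm at most $C\sqrt n$. Whp, also, $\max_{i,i'}|x_i^{\mathsf T}x_{i'}/d-\mathbf 1_{i=i'}|\le C\iota$.*

*Proof.* The first identity is Mehler's formula. For the kernel $u\mapsto u^2$, Theorem 2.1 of [EK] states that $\|(\mathbf A\mathbf A^{\mathsf T}/d)^{\odot2}-I-\mathbf 1\mathbf 1^{\mathsf T}/d\|\to0$ in probability. Normalizing the rows multiplies this kernel matrix on both sides by a diagonal matrix that tends to $I$.

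Standard tail bounds give the last claim, and also $\max_{j\neq l}|w_j^{\mathsf T}w_l|\le C\iota$. The higher powers are thus within $N(C\iota)^3\to0$ of $I$.

Given $W$, the rows $\sigma(Wx_i)$ are independent, centered and $C$-sub-Gaussian, by Gaussian concentration. The matrix norm bounds follow from [V, Theorem 5.39 and Remark 5.40]. The bound on the labels follows from Chebyshev's inequality. ∎

The remaining three lemmas are standard.

**Lemma G.2** (Concentration and integration by parts).

*(a) Let $\Psi:\mathbb R^d\to\mathbb R$ be $1$-Lipschitz and $w\sim\mathsf N(0,I_d/d)$. Then $|\Psi(w/\|w\|)-\mathbb E\Psi(w)|\le C\iota$ with probability at least $1-d^{-10}$.*

*(b) Let $x,\tilde x$ be independent standard Gaussian vectors. Let $F,\Psi$ be locally Lipschitz with gradients of polynomial growth. Then*
$$\operatorname{Cov}(F(x),\Psi(x))=\int_0^1\mathbb E\big[\nabla F(ux+\sqrt{1-u^2}\,\tilde x)^{\mathsf T}\nabla\Psi(x)\big]\,du.$$
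*In particular, $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$.*

*(c) If $O$ is Haar on $SO(d)$ and $\Psi$ is $1$-Lipschitz for the Frobenius norm, then $\mathbb P(|\Psi(O)-\mathbb E\Psi(O)|>\gamma)\le2e^{-cd\gamma^2}$.*

Part (a) is Gaussian concentration applied to $\Psi(w)$ and to $\|w\|$. For (b) see [NPV], and for (c) see [Me, Theorem 5.17].

**Lemma G.3** (Gordon's inequality [G, TOH]). *Let $\mathcal K,\mathcal U$ be compact. Let $z$ and $u$ be continuous vector-valued maps on $\mathcal K$ and $\mathcal U$, and let $\psi$ be continuous on $\mathcal K\times\mathcal U$. For independent standard Gaussian $\mathbf M,g,h$ and every real $\gamma$,*
$$\mathbb P\Big(\min_{\mathcal K}\max_{\mathcal U}\,[u^{\mathsf T}\mathbf Mz+\psi]\le\gamma\Big)\le2\,\mathbb P\Big(\min_{\mathcal K}\max_{\mathcal U}\,[\|z\|g^{\mathsf T}u+\|u\|h^{\mathsf T}z+\psi]\le\gamma\Big).$$

This is usually stated with $z$ and $u$ the identity maps, and the proof is the same. After $Z\|z\|\|u\|$ is added to the first process, the two covariances differ by
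$$(\|z\|\|z'\|-z^{\mathsf T}z')(\|u\|\|u'\|-u^{\mathsf T}u')\ge0.$$
The difference vanishes when the two points of $\mathcal K$ coincide. So Gordon's comparison theorem applies, and restricting to $Z\le0$ gives the factor $2$.

**Lemma G.4** (Subdifferential of a maximum [HUL, Theorem D.4.4.2]). *Let $\Delta$ be compact, and let $\phi(\theta,\delta)$ be continuous and convex in $\theta\in\mathbb R^{N-1}$. The subdifferential of $\max_\delta\phi(\cdot,\delta)$ at $\theta$ is the convex hull of the sets $\partial_\theta\phi(\theta,\delta)$ over the maximizers $\delta$. By Carathéodory's theorem, each of its elements is a convex combination of at most $N$ such subgradients.*
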